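\documentclass{article}
\usepackage{a4,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\CML}{\mathsf{CML}}
\newcommand{\simC}{\sim_{\scriptscriptstyle\#}}
\newcommand{\diam}[1]{\Diamond^{\geq #1}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Graded modal logic and the number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract:}
By theorems of de~Rijke~\cite{deRijke} and Otto~\cite{Otto}, a first-order
formula that is invariant under counting bisimulation can be rewritten in
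graded modal logic. We ask how far such a formula can count if it has only
$k$ variables. Over all, or all finite, Kripke structures, the invariant
fragment of $k$-variable logic is exactly graded modal logic with grades up
to $k-1$. Over all, or all finite, undirected graphs this fails for every
$k \geq 3$: the fragment lies strictly between grades $k-1$ and~$k$. For
$k \geq 4$ we determine it exactly, by a decidable test on stars and crown
graphs, and we show that \emph{no finite set of modalities generates it}.
For $k=3$ the exact description over graphs and the existence of a finite
basis are left open.

\section{Counting with a bounded supply of variables}

We follow the notation of~\cite{Otto}. Signatures are finite, $\CML$ is
modal logic with graded modalities $\diam{n}_i$, and $\simC$ is graded (or
counting) bisimilarity. \emph{Invariant} always means invariant under
$\simC$. The fragment $\CML_{c,\ell}$ has grades up to $c$ and nesting depth
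up to $\ell$, and $\simC^{c,\ell}$ is equivalence in the corresponding
game. We put
\[
\CML^c := \bigcup_{\ell} \CML_{c,\ell}.
\]
$\FO^k$ consists of the first-order formulae with equality that use at most
$k$ variable symbols, free variables included. We identify modal formulae
with their standard translations. The translation of $\diam{n}_i\theta$ needs
one variable for the current world and $n$ for its successors, and all of
them can be reused inside $\theta$. So $\CML^{k-1} \subseteq \FO^k$. The
question is whether an invariant formula can do better by releasing the
variable that holds the current world.

A \emph{graph} is a Kripke structure, finite or infinite, with a single
accessibility relation that is symmetric and irreflexive. It may carry
propositions. A \emph{covering} of graphs is a map that preserves atomic
types of vertices and is bijective on neighbourhoods. Coverings are graded
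bisimulations. The \emph{unravelling} of a graph from $w$ is the tree of
non-backtracking walks from $w$; it covers the component of~$w$.

To \emph{prune} a rooted tree of finite depth \emph{at $n$} is to work
upwards from the leaves and to retain, at each node, at most $n$ child
subtrees of each isomorphism type (for each accessibility relation). The
result is finite, of a size computably bounded in $n$, the depth and the
signature. Pruning at $n$ preserves first-order formulae of quantifier rank
up to $n$ at the root. By induction on $\ell$, two directed trees of depth at
most $\ell$ are $\simC^{n,\ell}$-equivalent if, and only if, their prunings
at $n$ are isomorphic.

\begin{fact}[Otto~\cite{Otto}]\label{otto}
\mbox{}
\begin{itemize}
\item[(a)] A class of pointed Kripke structures is definable in
$\CML_{c,\ell}$ if, and only if, it is closed under $\simC^{c,\ell}$.
\item[(b)] If $\phi(x) \in \FO$ has quantifier rank $q$ and is invariant
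over all (all finite) Kripke structures, then it is equivalent over that
class to a $\CML$-formula of depth at most $2^q-1$.
\end{itemize}
\end{fact}

The version for graphs is known from the theory of graph neural
networks~\cite{Barcelo}. We recall the reason.

\begin{fact}\label{ottographs}
If $\phi(x) \in \FO$ is invariant over all (all finite) graphs, then it is
equivalent over that class to a $\CML$-formula.
\end{fact}

\begin{proof}
Let $q$ be the quantifier rank. Invariance under disjoint unions makes
$\phi$ $\ell$-local for $\ell = 2^q-1$ \cite{GorankoOtto}, and finite graphs
have finite covers of arbitrarily large girth~\cite{OttoAPAL}. So in both
settings $\phi$ may be evaluated in the unravelling, cut off at depth $\ell$
and pruned at $q$. This tree is determined by the
$\simC^{q+1,\ell}$-class of the vertex, where the extra unit accounts for
the parent among the neighbours. Now apply Fact~\ref{otto}(a).
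\end{proof}

Two families of bipartite graphs will control everything. The \emph{star}
$S_n$ has one left vertex, joined to $n$ right vertices. The \emph{crown}
$C_n$ has left vertices $1,\ldots,n$ and right vertices $1,\ldots,n$, with
left $i$ joined to right $j$ whenever $i \neq j$. It is $(n-1)$-regular.

For a bipartite graph $K$ and disjoint pointed structures $A$ and $B$, let
$K[A,B]$ be obtained by identifying each left vertex of $K$ with the base
point of its own copy of $A$, and each right vertex with the base point of
its own copy of $B$. The edges of $K$ are undirected when we deal with
graphs. For general Kripke structures they are directed from left to right
and added to one specified relation $E_i$.

\begin{lemma}\label{pebble}
Let $k \geq 1$ and $v \in A \cup B$. All copies of $v$ in $C_k[A,B]$ and
$C_{k+1}[A,B]$ satisfy the same $\FO^k$-formulae. The same holds for
$S_k[A,B]$ and $S_{k+1}[A,B]$.
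\end{lemma}

\begin{proof}
Write the elements of $C_n[A,B]$ as pairs $(j,u)$ with $1 \leq j \leq n$ and
$u \in A \cup B$. The atomic type of a tuple depends only on its second
components and the equalities among its first components. The second player
can maintain these data in the $k$-pebble game, since at least $k$ indices
are available on either side. For stars the argument is the same, with the
single copy of $A$ left unindexed.
\end{proof}

\section{Kripke structures: one variable more than the grade}

\begin{theorem}\label{kripke}
Let $k \geq 1$. Over the class of all Kripke structures, and likewise over
the class of all finite ones, the following are equivalent for
$\phi(x) \in \FO$:
\begin{itemize}
\item[(i)] $\phi$ is invariant and expressible in $\FO^k$;
\item[(ii)] $\phi$ is expressible in $\CML^{k-1}$.
\end{itemize}
In (ii), depth $2^q-1$ suffices if $\phi$ has quantifier rank $q$.
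\end{theorem}

\begin{proof}
Only the implication from (i) to (ii) needs proof. By Fact~\ref{otto}(b),
$\phi$ is equivalent to some $\psi \in \CML_{c,\ell}$ with $\ell = 2^q-1$,
and we may take $c \geq k$. In both settings $\psi$ agrees with an
$\FO^k$-formula on finite structures.

Let $T$ be a finite directed tree in which a node $x$ has $k$ $E_i$-children
whose subtrees are isomorphic to $B$. Let $A$ be $T$ without these $k$
subtrees, with base point $x$. In $C_{k+1}[A,B]$, a copy of the root of $T$
generates a substructure isomorphic to $T$. In $C_k[A,B]$ it generates $T$
with one copy of $B$ removed. By Lemma~\ref{pebble} this removal does not
affect $\psi$. Hence pruning finite trees at $k-1$ does not affect $\psi$.

Every pointed structure is $\simC^{c,\ell}$-equivalent to a finite directed
tree of depth at most $\ell$. For two $\simC^{k-1,\ell}$-equivalent
structures these trees have isomorphic prunings at $k-1$, so the structures
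agree on $\psi$. Fact~\ref{otto}(a) gives the claim.
\end{proof}

So the least number of variables needed for a graded modal property exceeds
its least counting rank by exactly one. This number is computable from
$\psi \in \CML_{c,\ell}$: for $k \leq c$, check whether pruning at $k-1$
preserves $\psi$ on the finitely many trees of depth at most $\ell$ that are
pruned at~$c$.

\section{Graphs: characterisation through stars and crowns}

From now on all structures are graphs, trees are undirected, and $k \geq 3$.
The preceding proof gave worlds additional predecessors, which directed
modalities cannot see. In a graph they are visible, and the theorem fails.

\begin{example}\label{strict}
The formula $\diam{k}\neg\diam{2}\top$ says that $x$ has at least $k$
neighbours of degree one. It is expressible in $\FO^k$ over graphs. Choose
one such neighbour $y_1$, release the variable $x$, and ask for
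$y_2,\ldots,y_k$ such that the $y_i$ are distinct, have degree one, and each
share a neighbour with $y_1$. The last two conditions need three variables.
The formula is not expressible in $\CML^{k-1}$, which does not separate the
centres of $S_{k-1}$ and $S_k$. On the other hand $\diam{k}\top$ separates
$C_k$ from $C_{k+1}$, so it is not expressible in $\FO^k$, even over finite
graphs.
\end{example}

\begin{definition}
Let $\psi \in \CML$. For bipartite graphs $K,K'$ write $K \approx_\psi K'$
if, for all pointed trees $A,B$ and every $v \in A \cup B$, the formula
$\psi$ has one and the same truth value at all copies of $v$ in $K[A,B]$ and
$K'[A,B]$. We say that $\psi$ passes
\begin{itemize}
\item[--] the \emph{star test} if $S_k \approx_\psi S_{k+1}$;
\item[--] the \emph{crown test} if $C_k \approx_\psi C_{k+1}$.
\end{itemize}
\end{definition}

\begin{theorem}\label{graphs}
For $k \geq 4$ and $\psi \in \CML$ the following are equivalent:
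\begin{itemize}
\item[(i)] $\psi$ is expressible in $\FO^k$ over all graphs;
\item[(ii)] $\psi$ is expressible in $\FO^k$ over all finite graphs;
\item[(iii)] $\psi$ passes the star test and the crown test;
\item[(iv)] $\psi$ is expressible in $\CML^k$ over all graphs and passes the
crown test.
\end{itemize}
These conditions are decidable, given $\psi$ and $k \geq 4$. For $k=3$ we
still have
$\mathrm{(i)} \Rightarrow \mathrm{(ii)} \Rightarrow \mathrm{(iii)}
\Leftrightarrow \mathrm{(iv)}$.
\end{theorem}

Together with Fact~\ref{ottographs} and Example~\ref{strict} this describes
the invariant fragment $\FO^k/{\simC}$.

\begin{corollary}
Over all graphs, and likewise over all finite graphs,
\[
\CML^{k-1} \;\subsetneq\; \FO^k/{\simC} \;\subsetneq\; \CML^k
\qquad (k \geq 3)
\]
in expressive power. For $k \geq 4$, the middle term consists, up to
equivalence, of the $\CML^k$-formulae that pass the crown test.
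\end{corollary}

The essential implication of the theorem is from (iii) to (i). We first
upgrade invariance under the exchange of one star or crown to invariance
under many exchanges throughout a tree. We then show that, for $k \geq 4$,
crowns are the only reason why $\FO^k$ may confuse $k-1$ neighbours of a
given type with $k$ or more.

Fix $\psi \in \CML$, of depth $\ell$ and first-order quantifier rank $q$.
On a rooted tree, $\psi$ is evaluated at the root.

\begin{lemma}\label{finite}
It suffices to carry out the two tests on finite trees $A,B$ of a size
computably bounded in $\psi$. If $\psi$ passes the star test, then
$S_m \approx_\psi S_k$ for every cardinal $m \geq k$.
\end{lemma}

\begin{proof}
If $v$ is at distance greater than $\ell$ from the base point of its tree,
all its copies have isomorphic $\ell$-neighbourhoods. Otherwise root $A$ and
$B$ at their base points, cut them off at depth $2\ell$, mark $v$ with a new
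proposition, and prune at $q$. The cut does not change the
$\ell$-neighbourhoods of the copies of $v$. The pruning does not affect
$\psi$ at these copies, because winning strategies for the $q$-round
Ehrenfeucht--Fra\"\i ss\'e games on the individual copies of $A$ and $B$ can
be combined.

For finite $m \geq k$ we get $S_m \approx_\psi S_{m+1}$ by regarding $m-k$
copies of $B$ as part of $A$. Finally, quantifier rank $q$ does not
distinguish infinitely many copies of $B$ from a large finite number.
\end{proof}

Since vertices may have infinite degree, we need to pass from single
changes to infinitely many simultaneous ones.

\begin{lemma}\label{single}
Let $(x_i)_{i \in I}$ be vertices of a rooted tree $T$, not necessarily
distinct, and let $F_i^0,F_i^1$ be forests of rooted trees. For
$Y \subseteq I$ let $T_Y$ result from attaching, as new child subtrees of
$x_i$, the forest $F_i^1$ if $i \in Y$ and $F_i^0$ otherwise. If $T_Y$ and
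$T_{Y \cup \{i\}}$ agree on $\psi$ for all $Y$ and $i$, then so do
$T_\emptyset$ and $T_I$.
\end{lemma}

\begin{proof}
Discard everything beyond depth $\ell$. For each remaining $i$ give $x_i$ an
auxiliary child, identified with $i$, and attach both forests to it, marked
by new propositions. In this tree of finite depth, a formula $\chi(Y)$ with a
set variable expresses that $T_Y$ satisfies $\psi$. The monadic second-order
sentence
\[
\forall Y \,\forall i\,\bigl(\chi(Y) \leftrightarrow \chi(Y \cup \{i\})\bigr)
\;\rightarrow\;
\forall Y\,\bigl(\chi(Y) \leftrightarrow \chi(\emptyset)\bigr),
\]
with $Y$ and $i$ restricted to auxiliary vertices, holds in every finite
tree. The monadic theory of a disjoint union, up to a given rank, depends
only on the numbers of summands with each theory of that rank, counted up to
a finite threshold~\cite{Shelah}. So every tree of finite depth agrees on
the sentence with a finite pruning, and hence satisfies it.
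\end{proof}

Let $U_{m,n}$ be the bipartite tree whose left vertices have degree $m$ and
whose right vertices have degree $n$. Call a bipartite tree $K$
\emph{harmless} if $K \approx_\psi U_{k,k}$. This does not depend on which
side is called left. By symmetry, $U_{k,k}$ itself is harmless.

\begin{definition}
A \emph{scheme} consists of a set of colours, an atomic type for each
colour, a collection of two-element sets of colours called \emph{special},
and a number $\delta(s,t)$ for each ordered pair of colours. A
\emph{realisation} is a coloured tree with the prescribed atomic types,
together with a partition, for each special $\{s,t\}$, of the edges between
colours $s$ and $t$ into subtrees called \emph{$\{s,t\}$-blocks}. We require
for every vertex $x$ of colour $s$, and every colour $t$, that
\[
\delta(s,t) =
\begin{cases}
\min(2,\text{ number of $\{s,t\}$-blocks containing $x$})
   & \text{if $\{s,t\}$ is special,}\\
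\min(k,\text{ number of neighbours of $x$ of colour $t$})
   & \text{otherwise.}
\end{cases}
\]
A realisation is \emph{harmless} if all its blocks are.
\end{definition}

\begin{lemma}[upgrading]\label{upgrade}
If $\psi$ passes the star test, then across all harmless realisations of a
scheme the truth value of $\psi$ at a vertex depends only on its colour.
\end{lemma}

\begin{proof}
All realisations in this proof are harmless and rooted. A \emph{piece} is a
block, or a single edge that lies in no block. The \emph{level} of a vertex
is the number of pieces used by its path to the root. The \emph{top} of a
piece is its vertex nearest to the root; its other vertices have level one
more than the top. Let $T^d$ be the part of $T$ of level at most $d$, with
its root, colours and blocks. We prove by downward induction:
\[
(H_d) \qquad
\text{the value of $\psi$ on a realisation $T$ is determined by $T^d$.}
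\]
$(H_\ell)$ holds because $T^\ell$ contains the $\ell$-neighbourhood of the
root, and $(H_0)$ is the claim. Assume $(H_{d+1})$.

For each $(s,t)$ such that $\{s,t\}$-blocks occur, fix a realisation, an
$\{s,t\}$-block in it, and a vertex $y$ of colour $s$ in that block. Let
$A_{s,t}$ be the component of $y$ after deletion of the edges of the block,
with base point $y$.

\smallskip\noindent
\emph{Step 1. Without changing $T^d$ or the value of $\psi$, we may assume
that all blocks with top at level $d$ are copies of $U_{k,k}$.}
Let $K$ be such an $\{s,t\}$-block, with top $x$ of colour $s$. We replace
$K$, and all that hangs from its vertices other than $x$, by $U_{k,k}$ with
copies of $A_{s,t}$ and $A_{t,s}$ attached to its vertices other than $x$.
Any set of such replacements gives a realisation. By Lemma~\ref{single} it
suffices to compare realisations $V,V'$ that differ by one replacement.

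Let $A$ be their common part, with base point $x$; it contains the root.
Then $K[A,A_{t,s}]$ and $U_{k,k}[A,A_{t,s}]$ are realisations, which we root
in the copy of $A$ at $x$. Up to level $d+1$ they coincide with $V$ and $V'$
respectively. They agree on $\psi$ because $K$ is harmless. By $(H_{d+1})$
so do $V$ and $V'$.

\smallskip\noindent
\emph{Step 2. Realisations $T,T'$ as in Step 1 with $T^d = T'^d$ agree on
$\psi$.}
For $x$ of level $d$ and a colour $t$, consider the pieces with top $x$ in
which the neighbours of $x$ have colour $t$, together with everything below
them. Taking this part from $T$ or from $T'$, independently for each
$(x,t)$, always gives a realisation. By Lemma~\ref{single} it suffices to
compare two such realisations $V,V'$ that differ at one pair $(x,t)$. Let
$n,n'$ be the numbers of pieces concerned. If $n=n'$, then $(H_{d+1})$
applies. So let $n \neq n'$.

Suppose $\{s,t\}$ is not special. Then $\delta(s,t)=k$, so the numbers
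$m,m'$ of all $t$-neighbours of $x$ in $V,V'$ are at least $k$. Let $A$ be
the component of $x$ after deletion of its edges to these neighbours. If the
parent of $x$ has colour $t$, let $B$ be the component of the parent;
otherwise let $B$ be the subtree at any child of colour $t$ in $V$. The
trees $S_m[A,B]$ and $S_{m'}[A,B]$ are realisations, rooted in a copy of $B$
in the first case and in $A$ in the second. Up to level $d+1$ they coincide
with $V$ and $V'$. They agree on $\psi$ by Lemma~\ref{finite}.

Suppose $\{s,t\}$ is special. Then $\delta(s,t)=2$. As $x$ is the top of all
but at most one of its pieces, $n,n' \geq 1$. By $(H_{d+1})$ we may assume
that the blocks concerned carry the standard attachments $A_{s,t}$ and
$A_{t,s}$ at all vertices other than $x$. These blocks are copies of
$U_{k,k}$, so $V = S_{kn}[A,B]$ and $V' = S_{kn'}[A,B]$ for suitable $A,B$.
Again Lemma~\ref{finite} applies.
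\end{proof}

We shall twice use the following standard consequence of compactness. If
$L \subseteq \FO$ is closed under boolean connectives, then $\psi$ is
expressible in $L$ over graphs provided that any two $L$-equivalent
$\omega$-saturated pointed graphs agree on~$\psi$.

\begin{corollary}\label{star}
$\psi$ passes the star test if, and only if, it is expressible in $\CML^k$
over all graphs.
\end{corollary}

\begin{proof}
Copies of the same vertex in $S_k[A,B]$ and $S_{k+1}[A,B]$ are
$\CML^k$-equivalent, which gives one direction. For the other, colour two
$\omega$-saturated graphs by complete $\CML^k$-types. For $j \leq k$,
saturation implies that a vertex has at least $j$ neighbours of type $t$
if, and only if, it satisfies $\diam{j}\theta$ for all $\theta \in t$. So
the unravellings realise a common scheme without special pairs, and
Lemma~\ref{upgrade} applies.
\end{proof}

Call a connected bipartite graph \emph{uniform} if, for each of its two
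sides, the degrees on that side are either all equal to $k-1$ or all at
least $k$.

\begin{corollary}\label{uniform}
If $\psi$ passes both tests, then every uniform tree is harmless.
\end{corollary}

\begin{proof}
For a uniform tree $K$, colour each vertex of $K[A,B]$ by the element of
$A \cup B$ of which it is a copy. Lemma~\ref{upgrade}, without special
pairs, gives $K \approx_\psi U_{m,n}$, where $m,n \in \{k-1,k\}$ are the
degrees of $K$ truncated at $k$.

The trees $U_{k-1,k-1}[A,B]$ and $U_{k,k}[A,B]$ cover $C_k[A,B]$ and
$C_{k+1}[A,B]$. So $U_{k-1,k-1}$ is harmless by the crown test.

Up to symmetry only $U_{k-1,k}$ remains. The edges of $U_{k-1,2k-2}$ can be
partitioned into copies of $U_{k-1,k-1}$, with each left vertex in one copy
and each right vertex in two. In the same way $U_{k,2k}$ is partitioned into
copies of $U_{k,k}$. After attaching $A$ and $B$ we obtain harmless
realisations of one scheme, in which the two base points form the only
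special pair. Hence
$U_{k-1,k} \approx_\psi U_{k-1,2k-2} \approx_\psi U_{k,2k}
\approx_\psi U_{k,k}$.
\end{proof}

We turn to the second half of the argument. Let $G,G'$ be
$\omega$-saturated graphs; \emph{type} now means complete $\FO^k$-type.
Equality of types, for tuples of length at most $k$ from $G$ or $G'$, has
the back-and-forth property of the $k$-pebble game. Thus vertices of the
same type share every property that can be stated with $k$ variables, even
with the help of unary predicates for types. We refer to this as
\emph{transfer}.

Fix vertex types $s,t$, possibly equal. Call the vertices of type $s$
\emph{lines} and those of type $t$ \emph{points}, and write $N(x)$ for the
set of points adjacent to the line $x$. The \emph{incidence graph} is the
bipartite graph, on disjoint copies of the set of lines and the set of
points of $G$ and $G'$, that joins $x$ to the members of $N(x)$. By
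transfer, $\min(k-1,|N(x)|)$ is the same for all lines. Call $(s,t)$
\emph{critical} if $\min(k,|N(x)|)$ is not the same for all lines.

\begin{lemma}[crown decomposition]\label{crowns}
Let $k \geq 4$ and let $(s,t)$ be critical. The edges of the incidence graph
can be partitioned into uniform subgraphs such that every line lies in
exactly one of them, and the number of them that contain a point, truncated
at $2$, is the same for all points.
\end{lemma}

\begin{proof}
Every line has at least $k-1$ points, and there are lines $x_0,x_1$ with
$|N(x_0)| = k-1$ and $|N(x_1)| \geq k$. Call two lines \emph{close} if they
share at least two points. Each of the following is a property of a line $x$
that can be stated with four variables. By transfer it holds for all lines
once it is verified for $x_0$ or for $x_1$.

\smallskip\noindent
(1) \emph{No line $z$ has $N(z) \subsetneq N(x)$.}
This is clear for $x_0$.

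\smallskip\noindent
(2) \emph{If $z$ is close to $x$, then $|N(x) \setminus N(z)| \leq 1$.}
If this fails for $x_0$ and $z$, then $N(x_0) \cap N(z)$ and
$N(x_0) \setminus N(z)$ both have at least $2$, hence at most $k-3$,
elements. With two variables on the lines, the remaining $k-2$ variables can
state both sizes exactly. Transfer gives $|N(x_1)| = k-1$, a contradiction.

\smallskip\noindent
(3) \emph{For every $y \in N(x)$ there is a line $z$ with
$N(x) \setminus N(z) = \{y\}$.}
Let $N(x_0) = \{y_1,\ldots,y_{k-1}\}$ with $y = y_1$. Find
$(x_1,y_1',\ldots,y_{k-1}')$ of the same type as
$(x_0,y_1,\ldots,y_{k-1})$, and pick a further point $y_k' \in N(x_1)$.
Forgetting the lines, find $y_k$ such that $(y_1,\ldots,y_k)$ and
$(y_1',\ldots,y_k')$ have the same type. Forgetting the first points, find
$z$ such that $(z,y_2,\ldots,y_k)$ and $(x_1,y_2',\ldots,y_k')$ have the
same type. Then $z$ is a line through $y_2,\ldots,y_k$, and
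$y_k \notin N(x_0)$. By (1), applied to $z$, we have $y_1 \notin N(z)$.

\smallskip\noindent
(4) \emph{If $z$ is close to $x$ and $u$ is close to $z$, then $u$ is close
to $x$.}
For $x_1$ this follows from (2), since $|N(x_1) \setminus N(u)| \leq 2$ and
$|N(x_1)| \geq 4$.

\smallskip
So closeness is an equivalence relation. Consider the class of a line $x$.
By (1) and (2), each $z$ in it has $N(z) = N(x)$ or
$N(z) = (N(x) \setminus \{y\}) \cup \{p\}$ for some $y \in N(x)$ and
$p \notin N(x)$. By (3), and as $|N(x)| \geq 3$, every $y \in N(x)$ occurs.
Let $z,z'$ correspond to $(y,p)$ and $(y',p')$ with $y \neq y'$. Then
$y' \in N(z) \setminus N(z')$, so (2) forces $p \in N(z')$, that is,
$p = p'$. It follows that the same $p$ occurs throughout the class. With
$Y := N(x) \cup \{p\}$, the sets $N(z)$ for $z$ in the class are therefore
exactly the sets $Y \setminus \{y\}$ for $y \in Y$.

The class and $Y$ thus span a crown, possibly infinite and possibly with
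repeated lines. These crowns are our subgraphs. In each of them $|Y| \geq k$
and all lines have degree $|Y|-1$. By transfer, either no line or every line
has a twin with the same set of points. In the first case all points have
degree $|Y|-1$ in the subgraph. In the second they have degree at least
$2(k-1) \geq k$. So the subgraph is uniform.

A point lies in at least one subgraph if, and only if, it is on a line. It
lies in at least two if, and only if, it is on two lines that are not close.
Both properties can be stated with four variables, so transfer applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{graphs}]
Let $k \geq 3$. That (i) implies (ii) is trivial, and (ii) implies (iii) by
Lemmas~\ref{pebble} and~\ref{finite}. Conditions (iii) and (iv) are
equivalent by Corollary~\ref{star}, and (iii) is decidable by
Lemma~\ref{finite}.

Now let $k \geq 4$ and assume (iii). For (i) it suffices to show that
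$\FO^k$-equivalent $\omega$-saturated pointed graphs $G,w$ and $G',w'$ agree
on $\psi$. In their unravellings, colour each walk by the type of its last
vertex and the parity of its length. Declare $\{(s,0),(t,1)\}$ special if
$(s,t)$ or $(t,s)$ is critical, and in that case fix one decomposition from
Lemma~\ref{crowns}. The subgraph of either unravelling on these two colours
maps to the incidence graph, bijectively on neighbourhoods. As blocks we
take the components of the preimages of the uniform subgraphs. They are
uniform trees, and hence harmless by Corollary~\ref{uniform}. The number of
blocks at a vertex equals the number of subgraphs at its image.

For all other pairs of colours, numbers of neighbours truncated at $k$
depend only on the colours. So both unravellings are harmless realisations
of one scheme. Their roots have the same colour, and they agree on $\psi$ by
Lemma~\ref{upgrade}.
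\end{proof}

\section{Graphs: no finite basis of modalities}

Over Kripke structures, the $k-1$ modalities $\diam{1},\ldots,\diam{k-1}$
(for each agent) generate the invariant fragment of $\FO^k$. One might hope
to capture the fragment over graphs by adding a few connectives in the
spirit of Example~\ref{strict}. For $k \geq 4$ this is impossible.

Let $k \geq 4$. A \emph{$k$-modality} is a formula
$\mu(p_1,\ldots,p_m) \in \CML$ that satisfies the conditions of
Theorem~\ref{graphs}. Up to equivalence these are all the invariant
$\FO^k$-formulae, whether we work over all graphs or over finite graphs. The
logic \emph{generated} by a set of $k$-modalities is the closure of $\top$
and the propositions under boolean connectives and the formation of
$\mu(\theta_1,\ldots,\theta_m)$ for $\mu$ in the set. It is contained in
$\FO^k/{\simC}$.

\begin{theorem}\label{nobasis}
Let $k \geq 4$. For every $\ell$ there is an $\FO^k$-formula without
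propositions that is invariant over all graphs and is not equivalent, even
over finite graphs, to any formula generated by the $k$-modalities of depth
at most $\ell$. In particular, no finite set of modalities generates
$\FO^k/{\simC}$, over all graphs or over finite graphs.
\end{theorem}

Let $R$ be the $k$-regular tree, and call a vertex of degree $k-1$ a
\emph{defect}. Let $D$ be the tree with one defect, and $D_n$ the tree with
two defects at distance $2n$, all other vertices having degree $k$. We show
that an invariant $\FO^k$-formula can never notice one defect, while for
each $n \geq 1$ some such formula notices the two defects of $D_n$.

\begin{lemma}[one defect]\label{one}
A $k$-modality $\psi$ without propositions has the same truth value at all
vertices of $D$ and $R$.
\end{lemma}

\begin{proof}
A \emph{labelled tree} is a rooted tree with finite degrees and labels
$\lambda(x) \in \N \cup \{\infty\}$ such that
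\begin{itemize}
\item[--] a vertex with label $i \in \N$ has exactly $k-1$ \emph{upper}
neighbours, with labels in $\{i+1,\infty\}$, one neighbour with label $i-1$
if $i>0$, and no others;
\item[--] a vertex with label $\infty$ has at least $k$ neighbours with a
common label.
\end{itemize}
With any choice of root, $D$ is labelled by the distance from the defect,
and $R$ by $\infty$. We show that all labelled trees agree on $\psi$.

The \emph{tag} of a vertex is its label if this is smaller than the label of
its parent, and $\infty$ otherwise. The root has tag $\infty$. The
\emph{$d$-profile} is the tree cut off at depth $d$, with tags but without
labels. We prove by downward induction that the $d$-profile determines
$\psi$. This is clear if $d$ is the depth of $\psi$, and $d=0$ is the claim.

Assume the statement for $d+1$, and let $x$ have depth $d$ in a labelled
tree $T$. If $x$ has a finite tag $i$, then its parent is an upper
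neighbour. So $x$ has $k-2$ children with tag $\infty$, one with tag $i-1$
if $i>0$, and no others. This is determined by the $d$-profile.

Now let $x$ have tag $\infty$. We shall find a labelled tree with the same
value of $\psi$ and the same $(d+1)$-profile, except that $x$ has exactly $k$
children, all with tag $\infty$. Doing this for each of the finitely many
such $x$ yields a $(d+1)$-profile that is determined by the $d$-profile,
which completes the induction. In the constructions below, the root is
always taken in the copy of $A$ at one fixed left vertex, which plays the
role of $x$.

For $i \in \N$ let $B_i$ be $D$, labelled as above, with base point a vertex
of label $i$ whose $k-1$ upper branches have been removed. So $B_0$ is a
single vertex. Put $B_\infty := B_0$.

\smallskip\noindent
\emph{Case 1: $\lambda(x)$ is finite.}
As $x$ has tag $\infty$, its upper neighbours are all children. Let $A$ be
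$T$ without their subtrees, with base point $x$. The tree
$U_{k-1,k}[A,B_0]$, with right vertices labelled $\infty$, is a labelled
tree with the same $(d+1)$-profile as $T$. By Corollary~\ref{uniform} it
agrees on $\psi$ with $U_{k,k}[A,B_0]$. The latter is a labelled tree if all
vertices of $U_{k,k}$ get label $\infty$. In the $(d+1)$-profile only the
children of $x$ have changed, and we are now in Case~2.

\smallskip\noindent
\emph{Case 2: $\lambda(x) = \infty$.}
The tags of the children of $x$ are their labels, and at least $k-1$ of them
are equal. We claim that any $n \geq k-1$ children with a common label
$\alpha$ can be exchanged for $k$ children with any label $\beta$, without
affecting $\psi$, the label of $x$, or the rest of the $(d+1)$-profile.

Let $A$ be $T$ without these $n$ subtrees, with base point $x$. Put
\[
\begin{array}{rcll}
V(m,\beta) &:=& U_{m,k-1}[A,B_\beta], &
   \text{right vertices labelled $\beta$, for $\beta \in \N$;}\\
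V(m,\infty) &:=& U_{m,k}[A,B_\infty], &
   \text{right vertices labelled $\infty$;}\\
W(\beta) &:=& U_{k,k}[A,B_\beta], &
   \text{right vertices labelled $\infty$, for every $\beta$.}
\end{array}
\]
All $V(k,\beta)$ and $W(\beta)$ are labelled trees. So is $V(n,\alpha)$,
since each copy of $x$ sees the same labels as $x$ does in $T$. The trees
$T$ and $V(n,\alpha)$ have the same $(d+1)$-profile, and so do $W(\alpha)$
and $W(\beta)$. Using the inductive hypothesis and Corollary~\ref{uniform}
alternately, we find that
\[
T, \quad V(n,\alpha), \quad W(\alpha), \quad W(\beta), \quad V(k,\beta)
\]
all agree on $\psi$. This proves the claim.

One exchange gives $x$ a group of $k$ children labelled $\infty$. If $x$ has
a further child, with label $\beta$, exchange the group for $k$ children
labelled $\beta$, and then these $k+1$ children for $k$ children labelled
$\infty$. This removes the further child. Finitely many repetitions leave
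just the group.
\end{proof}

\begin{lemma}[two defects]\label{two}
For each $n \geq 1$ there is a $k$-modality $\eta_n$ without propositions
that is false in $R$ and true at the midpoint between the defects of $D_n$.
\end{lemma}

\begin{proof}
For adjacent vertices $x,y$ of any graph define values $\rho_j(x,y)$ as
follows. Put $\rho_0(x,y) := \ast$. Consider the multiset of the values
$\rho_j(y,z)$ for all neighbours $z \neq x$ of $y$. If some value occurs in
it at least $k-1$ times, put $\rho_{j+1}(x,y) := \ast$. Otherwise let
$\rho_{j+1}(x,y)$ be this multiset. Let $\eta_n(x)$ say that no value
$\rho_n(x,y)$ occurs for $k-1$ or more neighbours $y$ of $x$.

Each $\rho_j$ has finitely many possible values, each of them first-order
definable. Graded bisimilar vertices have, in each $\simC$-class, the same
finite number of neighbours or both infinitely many. By induction,
$\rho_j(x,y)$ therefore depends only on the $\simC$-classes of $x$ and $y$.
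So $\eta_n$ is first-order and invariant, and by Fact~\ref{ottographs} we
may regard it as a $\CML$-formula.

For the crown test consider $C_m[A,B]$ for $m \in \{k,k+1\}$. A crown vertex
$y$ has at least $k-1$ neighbours $z$ in the crown, and by symmetry these
have the same value $\rho_j(y,z)$. So $\eta_n$ fails at $y$, and
$\rho_j(x,y) = \ast$ for all $j$ and every neighbour $x$ of $y$ within its
attached tree. By induction on $j$, the values $\rho_j$ on edges within the
attached trees are the same for all copies and both choices of $m$. Hence
$\eta_n$ passes the crown test.

In $S_m[A,B]$, likewise, $\eta_n$ fails at the centre and every edge
directed into the centre has value $\ast$. The same induction gives the star
test. By Theorem~\ref{graphs}, $\eta_n$ is a $k$-modality.

In $R$ all values are $\ast$, so $\eta_n$ is false. In $D_n$ consider an
edge $(x,y)$ and the branch at $y$ that leads away from $x$. If the branch
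contains no defect, then $\rho_j(x,y) = \ast$ for all $j$. If it contains
exactly one, at distance $i$ from $y$, then $\rho_j(x,y) \neq \ast$ for all
$j>i$. Indeed, for $i=0$ the multiset has only $k-2$ elements, and for $i>0$
it inductively consists of $k-2$ copies of $\ast$ and one other value. At
the midpoint, the values of $\rho_n$ thus comprise $k-2$ copies of $\ast$
and two entries different from $\ast$. Since $2 \leq k-2$, the formula
$\eta_n$ holds there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nobasis}]
Take $n > \ell$ and let all propositions be false in $R$ and $D_n$. We show
by induction that every formula generated by $k$-modalities of depth at most
$\ell$ has a single truth value across all vertices of $R$ and $D_n$.

If $\theta_1,\ldots,\theta_m$ have this property, then
$\mu(\theta_1,\ldots,\theta_m)$ agrees on both trees with a formula $\psi$
obtained from $\mu$ by substituting $\top$ or $\bot$ for each proposition.
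This $\psi$ is a $k$-modality of depth at most $\ell$ without propositions.
Every $\ell$-neighbourhood in $D_n$ contains at most one defect, so it is
isomorphic, as a pointed graph, to an $\ell$-neighbourhood in $D$. By
Lemma~\ref{one}, $\psi$ has the same value throughout $D_n$ as in $R$.

By Lemma~\ref{two}, each generated formula $\theta$ therefore differs from
$\eta_n$ at some vertex of $R$ or $D_n$. Both are $\CML$-formulae. Cutting
off the tree at sufficient distance from that vertex gives a finite graph on
which they differ.
\end{proof}

\paragraph*{Remarks.}
The characterisations without a bound on variables go back to
van~Benthem~\cite{Benthem} and Rosen~\cite{Rosen} for basic modal logic, and
to de~Rijke~\cite{deRijke} and Otto~\cite{Otto} for graded modal logic. The
survey~\cite{KuusistoLutz} covers later developments, among them a two-way
version due to Otto and the applications to graph neural networks begun
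in~\cite{Barcelo}. Our question comes from the cost of counting
in~\cite{Otto}, where a sufficient counting rank is obtained from the
quantifier rank. The bounds here depend only on the number of variables and
are optimal.

The closest decidability results known to us are those of Kuijer, Tan,
Wolter and Zakharyaschev~\cite{Kuijer}. They determine the complexity of
deciding whether a graded formula, possibly with inverse modalities, can be
written without counting. For basic graded modal logic this is the level
$k=2$ of Theorem~\ref{kripke}. We are not aware of earlier characterisations
for larger $k$. We have not tried to optimise our decision procedures, which
enumerate non-elementarily many trees.

The use of pebble games and compactness to establish $k$-variable
definability, and the study of the number of variables needed on trees of
bounded degree, are found in Immerman and Kozen~\cite{ImmermanKozen}. The
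link between bounded numbers of variables and finite sets of connectives is
due to Gabbay~\cite{Gabbay}. Results of the kind of Theorem~\ref{nobasis}
were proved for temporal logics, by different arguments, by
Hodkinson~\cite{Hodkinson} and by Rabinovich and Maoz~\cite{RabinovichMaoz}.

The proof of Lemma~\ref{crowns} uses four variables throughout. We do not
know whether the two tests characterise $\FO^3/{\simC}$ over graphs, or
whether that fragment has a finite basis.

\end{document}
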